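# Gaussian-Smoothed Optimal Transport: Data Processing and Dimension-Free Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-Wasserstein distance cannot increase when the data pass through a 1-Lipschitz map. Its Gaussian-smoothed version (GOT) can. We ask which motions of two point clouds decrease GOT for all weights and all noise levels, and show that they are exactly those that bring the weighted means closer. The comparison at infinite noise, where GOT sees only the means, thus decides the comparison at every noise level. The same condition lets every coupling of the smoothed measures be replaced by a stochastically shorter one, so it governs all nondecreasing transport costs at once. The result is also stable. If distances between weighted means change by at most $\eta$ on data of diameter $R$, then GOT changes by $O\big(\eta\sqrt{\log(2+R/\eta)}\big)$, whatever the dimension, the number of points and the noise level. The logarithm is necessary. As a consequence, one random projection preserves GOT at all noise levels simultaneously.

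## 1 Introduction

Optimal transport (OT) compares probability measures through the geometry of the space on which they live. To ease its estimation from samples, Goldfeld and Greenewald [1] proposed the Gaussian-smoothed OT (GOT) distance
$$\mathsf W_1^{(\sigma)}(\mu,\nu)\triangleq \mathsf W_1(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma),\qquad \mathcal N_\sigma\triangleq\mathcal N(0,\sigma^2\mathrm I_d).$$
They showed that it is a metric with the topology of $\mathsf W_1$, and that it is nonincreasing in $\sigma$. They also observed that it need not vanish as $\sigma\to\infty$. Chen and Niles-Weed [2] identified the limit as the distance between the means. Much of the other work on GOT concerns empirical rates and limit laws [3, 4, 5].

These results vary the noise level or the sample. We instead move the data points, as happens whenever they pass through a feature map or a projection. For $\mathsf W_1$ the effect is clear: if every point of one cloud gets closer to every point of the other, the distance decreases. GOT does not inherit this property. Take $\mu=\frac12(\delta_{-1}+\delta_1)$ and $\nu=\delta_0$, and apply the 1-Lipschitz map $x\mapsto|x|$. The images are at GOT distance $1$ for every $\sigma$, while $\mathsf W_1^{(\sigma)}(\mu,\nu)\to0$ as $\sigma\to\infty$. Affine contractions do decrease GOT, since one can apply them to the noise and then restore the lost variance. Which other motions do so?

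The closest earlier results are Gaussian comparison theorems. The inequalities of Slepian [6], Gordon [7] and Kahane [8] compare Gaussian expectations through covariances. Aishwarya and Li [9, 10] showed that contracting a single measure decreases the Rényi entropies of its Gaussian smoothing, and extended this to classes of internal energies. Each of these quantities is the integral of an explicit function. So is an $f$-divergence between Gaussian mixtures, to which Kahane's method applies directly. A transport cost between mixtures has no such formula, and we know of no comparison theorem for it beyond the affine case and convexity.

**Contributions.** We first answer the question above. A motion decreases GOT for all weights and all $\sigma$ if and only if it decreases the distance between the means for all weights. The conclusion extends to every nondecreasing function of the distance as the cost. For example, all these costs decrease if the clouds approach each other while each one spreads out.

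We then allow the condition to fail by an additive error, and find the sharp modulus of continuity of GOT up to a universal constant. It involves neither the dimension, nor the number of points, nor $\sigma$. This gives a Johnson–Lindenstrauss theorem for GOT.

The proofs use the interpolation path of [6, 7, 8], which is also the lifting used for the Kneser–Poulsen problem [11, 9]. As in [12], the dual transport problem is replaced by an elliptic one. General costs are handled through a variant of the dynamic formulation [13]. The new step is to show that the derivative of the regularized cost in the Gram matrix of the points is a completely positive matrix, up to the signs that distinguish the two clouds.

## 2 Notation and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Sigma_m$ is the set of probability vectors in $\mathbb R^m$. For a nondecreasing $c:[0,\infty)\to[0,\infty)$, set
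$$\mathsf T_c^{(\sigma)}(\mu,\nu)\triangleq\inf\mathbb E\,c(\|U-V\|),$$
the infimum being over couplings $(U,V)$ of $\mu*\mathcal N_\sigma$ and $\nu*\mathcal N_\sigma$. GOT is the case $c(\varrho)=\varrho$. We write $\mathsf M(\mu,\nu)\triangleq\|\mathbb E_\mu X-\mathbb E_\nu Y\|$. For compactly supported measures, [2, Cor. 2.4] gives
$$\lim_{\sigma\to\infty}\mathsf W_1^{(\sigma)}(\mu,\nu)=\mathsf M(\mu,\nu).\tag{1}$$

**Definition 1 (Configuration).** A configuration is a tuple $(x_1,\dots,x_m;y_1,\dots,y_n)$ of points of a Euclidean space, not necessarily distinct. Weights $a\in\Sigma_m$ and $b\in\Sigma_n$ define the measures $\mu_a\triangleq\sum_ia_i\delta_{x_i}$ and $\nu_b\triangleq\sum_jb_j\delta_{y_j}$.

We compare a configuration in $\mathbb R^d$ with a second one, $(x_1',\dots,x_m';y_1',\dots,y_n')$ in $\mathbb R^{d'}$, whose measures are $\mu_a'$ and $\nu_b'$.

The following *padding property* will be used repeatedly. Append a coordinate equal to $\alpha$ for every $x_i$ and to $\beta$ for every $y_j$. If $c$ is 1-Lipschitz, then $\mathsf T_c^{(\sigma)}$ increases by an amount in $[0,|\alpha-\beta|]$. Indeed, a coupling in the larger space can be projected, and one in the smaller space can be extended by using the same noise on both sides in the new coordinate.

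## 3 Data Processing

By (1), a motion that always decreases GOT must bring the means closer. Nothing more is needed.

**Theorem 1 (GOT Comparison).** *For any two configurations, the following are equivalent:*

*i) $\mathsf M(\mu_a',\nu_b')\le\mathsf M(\mu_a,\nu_b)$ for all weights $a,b$;*

*ii) $\mathsf W_1^{(\sigma)}(\mu_a',\nu_b')\le\mathsf W_1^{(\sigma)}(\mu_a,\nu_b)$ for all weights $a,b$ and all $\sigma>0$;*

*iii) for all weights $a,b$, all $\sigma>0$, and every coupling $(U,V)$ of $\mu_a*\mathcal N_\sigma$ and $\nu_b*\mathcal N_\sigma$, there is a coupling $(U',V')$ of $\mu_a'*\mathcal N_\sigma$ and $\nu_b'*\mathcal N_\sigma$ with*
$$\mathbb P(\|U'-V'\|>\varrho)\le\mathbb P(\|U-V\|>\varrho),\qquad\forall\varrho\ge0.$$

The proof is in Section 6.2. Item (iii) compares $\mathsf T_c^{(\sigma)}$ for every nondecreasing $c$. It therefore covers the smoothed $p$-Wasserstein distances of [4], as well as concave and truncated costs. The next result, proved in Section 6.3, gives conditions that are easier to check.

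**Corollary 1 (Three Criteria).**

*i) The statements of Theorem 1 hold if, for all indices,*
$$\|x_i'-y_j'\|\le\|x_i-y_j\|,\qquad\|x_i'-x_k'\|\ge\|x_i-x_k\|,\qquad\|y_j'-y_l'\|\ge\|y_j-y_l\|.$$

*ii) Let $\mu,\nu$ have finite first moments. If a linear map $A$ satisfies $\|Av\|\le\|v\|$ for all $v\in\operatorname{conv}(\operatorname{supp}\mu)-\operatorname{conv}(\operatorname{supp}\nu)$, then $\mathsf W_1^{(\sigma)}(A_\#\mu,A_\#\nu)\le\mathsf W_1^{(\sigma)}(\mu,\nu)$ for all $\sigma>0$.*

*iii) If corresponding squared pairwise distances in two configurations differ by at most $\eta^2$, then their GOT distances differ by at most $\sqrt2\,\eta$, for all weights and all $\sigma>0$.*

Item (ii) reduces to the affine case when the relative interiors of the two convex hulls meet. For separated clouds, such as any $m+n\le d+1$ points in general position, it allows $A$ to expand distances within each cloud. Item (iii) is a transport analogue of Chatterjee's error bound in the Sudakov–Fernique inequality [14].

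Theorem 1 goes beyond what can be obtained by composing affine contractions with the motions in item (i). Let $n=1$, and let $\Gamma,\Gamma'$ be the Gram matrices of the vectors $x_i-y_1$ and $x_i'-y_1'$. The condition of Theorem 1 says that $\Gamma-\Gamma'$ is copositive, i.e., its quadratic form is nonnegative on $\mathbb R_+^m$. Such compositions only produce sums of a positive semidefinite matrix and an entrywise nonnegative one. The $5\times5$ Horn matrix is copositive but is not such a sum [15], and like every symmetric matrix it is a difference of Gram matrices.

## 4 Stability under Distortion

Suppose now that distances between means increase by at most $\eta$. Passing through the unsmoothed distance with [1, Lemma 1] bounds the increase of GOT by $\eta+2\sigma\sqrt d$. This bound grows with the dimension and does not vanish with $\eta$. The next theorem has neither defect.

**Theorem 2 (Dimension-Free Stability).** *Let $\eta>0$ and $R\ge\max_{i,j}\|x_i-y_j\|$. Suppose that $\mathsf M(\mu_a',\nu_b')\le\mathsf M(\mu_a,\nu_b)+\eta$ for all weights. Then, for all weights and all $\sigma>0$,*
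$$\mathsf W_1^{(\sigma)}(\mu_a',\nu_b')\le\mathsf W_1^{(\sigma)}(\mu_a,\nu_b)+10\,\eta\sqrt{1+\log(1+R/\eta)}.$$

See Section 6.4 for the proof. At $\sigma=0$ and at $\sigma=\infty$ the increase is at most $\eta$. At intermediate noise levels, however, the logarithm is needed.

**Theorem 3 (Sharpness).** *For all $R\ge\eta>0$ there are two configurations with $\max_{i,j}\|x_i-y_j\|\le R$ and $|\mathsf M(\mu_a',\nu_b')-\mathsf M(\mu_a,\nu_b)|\le\eta$ for all weights, such that for some weights and some $\sigma>0$,*
$$\mathsf W_1^{(\sigma)}(\mu_a',\nu_b')\ge\mathsf W_1^{(\sigma)}(\mu_a,\nu_b)+\frac{\eta}{64}\sqrt{1+\log(1+R/\eta)}.$$

The construction (Section 6.5) uses one cloud at each dyadic scale between $\eta$ and $R$. Each sits just below the phase transition of the random energy model [16], and the distortion pushes all of them across it.

## 5 Dimension Reduction

For $\mathsf W_1$, dimension reduction follows at once from the Johnson–Lindenstrauss lemma [17]. That argument does not apply to GOT. The smoothed measures have full support, and the noise added after a projection is not the projection of the original noise. Theorem 2 shows that it is enough to preserve distances between means.

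Let $\mathsf w(\mathcal X)\triangleq\mathbb E\sup_{x\in\mathcal X}\langle Z,x\rangle$, with $Z\sim\mathcal N_1$, be the Gaussian width.

**Corollary 2 (Random Projections).** *There is a universal constant $C$ with the following property. Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $R>0$, and let $\epsilon\in(0,1)$ and $\tau>0$. Let $A\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d')$ entries, where*
$$d'\ge C\,\frac{\log(2/\epsilon)}{\epsilon^2}\Big(\frac{\mathsf w(\mathcal X)}R+\tau\Big)^2.$$
*With probability at least $1-e^{-\tau^2}$, simultaneously for all probability measures $\mu,\nu$ on $\mathcal X$ and all $\sigma>0$,*
$$\big|\mathsf W_1^{(\sigma)}(A_\#\mu,A_\#\nu)-\mathsf W_1^{(\sigma)}(\mu,\nu)\big|\le\epsilon R.$$

The proof is in Section 6.6. A set of $n$ points has $\mathsf w(\mathcal X)\le R\sqrt{2\log n}$, so $O(\epsilon^{-2}\log(2/\epsilon)\log n)$ dimensions suffice for it.

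## 6 Proofs

By scaling, Theorems 1 and 2 need only be proved for $\sigma=1$. Write $\gamma\triangleq\mathcal N_1$. List the points of a configuration as $z_1,\dots,z_{m+n}$, with the $x_i$ first. Set $\chi_l=+1$ for $l\le m$ and $\chi_l=-1$ for $l>m$.

### 6.1 A Regularized Dual Problem

Fix the weights $a,b$. Let the points move along paths $z_l(t)\in\mathbb R^N$ that are continuous on $[0,1]$ and $C^1$ on $(0,1)$. For $\xi\in\mathbb R^{m+n}$, define
$$v_t(\xi)\triangleq\sum_l\chi_l\xi_lz_l(t),\qquad Q_t(\xi)\triangleq\partial_t\|v_t(\xi)\|^2 .$$
We identify the quadratic form $Q_t$ with its symmetric matrix. Let $\rho_z(u)\triangleq e^{\langle z,u\rangle-\|z\|^2/2}$ be the density of $\mathcal N(z,\mathrm I_N)$ with respect to $\gamma$, and put
$$\lambda_i\triangleq a_i\rho_{z_i(t)},\qquad\lambda_{m+j}\triangleq b_j\rho_{z_{m+j}(t)}.$$

We treat two settings together. The first is used for Theorem 2 and the second for Theorem 1.

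*Static setting.* Let $\mathfrak m=\gamma$ and let $\mathcal H$ be the Sobolev space $H^1(\gamma)$. Put $Df=\nabla f$ and $f^+=f^-=f$. Let $\mathcal C$ be the closed unit ball of $\mathbb R^N$, and $\bar c(\varrho)=\varrho$.

*Dynamic setting.* Fix a nonnegative, nondecreasing, 1-Lipschitz cost $c$ and numbers $\beta_1,\dots,\beta_K\ge0$. Put
$$c_k(\varrho)\triangleq c(\beta_k)+(\varrho-\beta_k)_+,\qquad\bar c\triangleq\min_kc_k\ge c.$$
Mass will travel along one of $K$ parallel lanes, and lane $k$ charges the convex cost $c_k$.

Let $\mathfrak m$ be the product of counting measure on $k\in\{1,\dots,K\}$, Lebesgue measure on $r\in(0,1)$, and $\gamma$ on $u\in\mathbb R^N$. Let $\mathcal H$ consist of the tuples $f=(f_1,\dots,f_K)$ of functions in $H^1(\mathsf dr\otimes\gamma)$ that share a common trace $f^-$ at $r=0$ and a common trace $f^+$ at $r=1$. Put $D=(\partial_r,\nabla)$, where $\nabla$ acts on $u$. On lane $k$, let
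$$\mathcal C=\big\{(\alpha,p)\in\mathbb R\times\mathbb R^N:\ \|p\|\le1,\ \ \alpha+\beta_k\|p\|\le c(\beta_k)\big\}.$$

In both settings, the maps $f\mapsto f^\pm$ are bounded from $\mathcal H$ to $L^2(\gamma)$. Moreover, $\|Df\|_{L^2(\mathfrak m)}$ is an equivalent norm on $\mathcal H$ modulo constants. This follows from the Poincaré inequality on each lane and the common trace. Define
$$\ell_l(f)\triangleq\int f^{\chi_l}\lambda_l\,\mathsf d\gamma,\qquad\ell\triangleq\sum_l\chi_l\ell_l,$$
and note that $\ell$ vanishes on constants.

For $\varepsilon>0$, convolve $\frac1{2\varepsilon}\operatorname{dist}(\cdot,\mathcal C)^2$ with a smooth radial probability density supported in the ball of radius $\varepsilon$, and add $\frac\varepsilon2\|\cdot\|^2$. Call the result $\Phi$. Since $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex with 1-Lipschitz gradient,
$$\varepsilon\mathrm I\preceq\nabla^2\Phi\preceq(\varepsilon+\varepsilon^{-1})\mathrm I,\qquad\Phi\ge\frac{\operatorname{dist}(\cdot,\mathcal C)^2}{2\varepsilon},\qquad\Phi\le\frac\varepsilon2\big(1+\|\cdot\|^2\big)\ \text{on }\mathcal C.\tag{2}$$
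The regularized problem is
$$J_\varepsilon(t)\triangleq\max_{g\in\mathcal H}\Big\{\ell(g)-\int\Phi(Dg)\,\mathsf d\mathfrak m\Big\}.$$
The integral is continuous and strongly convex on $\mathcal H$ modulo constants. Hence a maximizer $g$ exists and is unique up to a constant.

**Lemma 1 (Removing the Regularization).** *For each $t\in[0,1]$, as $\varepsilon\to0$, $J_\varepsilon(t)$ converges to the cost $\mathsf T^{(1)}_{\bar c}$ of the weighted configuration $(z_l(t))_l$.*

The proof is in Appendix A. The next two lemmas are the core of the argument.

**Lemma 2 (Derivative along a Motion).** *The function $J_\varepsilon$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$. For each $t\in(0,1)$ there is an equivalent inner product $\mathcal E$ on $\mathcal H$, satisfying $\mathcal E(|f|,|f|)=\mathcal E(f,f)$, whose Riesz map $G:\mathcal H^*\to\mathcal H$ gives*
$$\nabla g=\sum_l\chi_lz_l(t)\,G\ell_l,\qquad J_\varepsilon'(t)=\frac12\sum_{l,l'}(Q_t)_{ll'}\,\ell_l(G\ell_{l'}).\tag{3}$$

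*Proof.* The conjugate of a strongly convex functional is $C^1$, and its gradient is the maximizer. The maps $t\mapsto\lambda_l\in L^2(\gamma)$ are continuous on $[0,1]$ and $C^1$ on $(0,1)$. So the same holds for $J_\varepsilon$, and
$$J_\varepsilon'(t)=\sum_l\chi_l\int g^{\chi_l}\,\langle\dot z_l,u-z_l\rangle\,\lambda_l\,\mathsf d\gamma.\tag{4}$$
Here and for the rest of this proof, $z_l=z_l(t)$.

Set $P\triangleq(\nabla\Phi)(Dg)\in L^2(\mathfrak m)$, and let $P_j$ be its component along the coordinate $u_j$. The Euler–Lagrange equation is
$$\int\langle P,Df\rangle\,\mathsf d\mathfrak m=\ell(f),\qquad f\in\mathcal H.$$
We differentiate it in $u_j$ using the quotients $\Delta_hf\triangleq(f(\cdot+he_j)-f)/h$. Let $f\in\mathcal H$ have bounded support. Test the equation with $f(\cdot-he_j)\rho_{he_j}$ and translate the variable $u$ by $he_j$. Since $\rho_z(u+he_j)=e^{hz_j}\rho_z(u)$, this gives
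$$\int\Big(\langle P(\cdot+he_j),Df\rangle+hP_j(\cdot+he_j)f\Big)\mathsf d\mathfrak m=\sum_l\chi_le^{hz_{l,j}}\ell_l(f).$$
Subtracting the original equation and dividing by $h$, we get
$$\int\Big(\langle\Delta_hP,Df\rangle+P_j(\cdot+he_j)f\Big)\mathsf d\mathfrak m=\sum_l\chi_l\frac{e^{hz_{l,j}}-1}h\,\ell_l(f).\tag{5}$$

Take $f=\zeta^2\Delta_hg$, where $\zeta(u)$ is a compactly supported cutoff with $0\le\zeta\le1$ and $\|\nabla\zeta\|\le1$. By (2), pointwise,
$$\langle\Delta_hP,D\Delta_hg\rangle\ge\varepsilon\|D\Delta_hg\|^2,\qquad\|\Delta_hP\|\le(\varepsilon+\varepsilon^{-1})\|D\Delta_hg\|.$$
On the support of $\zeta$, we have $\Delta_hg\to\partial_jg$ and $P_j(\cdot+he_j)\to P_j$ in $L^2$. Thus, for all sufficiently small $h$, (5) and Cauchy–Schwarz yield
$$\varepsilon\|\zeta D\Delta_hg\|_{L^2(\mathfrak m)}^2\le C\big(1+\|\zeta D\Delta_hg\|_{L^2(\mathfrak m)}\big),$$
with $C$ independent of $h$ and $\zeta$. Let $h\to0$, and then $\zeta\uparrow1$. It follows that $\partial_jg\in\mathcal H$, and that $\Delta_hg\to\partial_jg$ weakly in $H^1$ on bounded sets. In particular, $(\partial_jg)^\pm=\partial_j(g^\pm)$.

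The function $\Phi$ is invariant under orthogonal transformations of its $\mathbb R^N$ argument. Together with (2), this gives $P_j=q\,\partial_jg$ for a scalar function $q$ that takes values in $[\varepsilon,\varepsilon+\varepsilon^{-1}]$ and is the same for every $j$. Define
$$\mathcal E(f,\tilde f)\triangleq\int\Big(\big\langle(\nabla^2\Phi)(Dg)\,Df,D\tilde f\big\rangle+q\,f\tilde f\Big)\mathsf d\mathfrak m.$$
This is an equivalent inner product by (2). It satisfies $\mathcal E(|f|,|f|)=\mathcal E(f,f)$ because $D|f|=\pm Df$ almost everywhere.

Letting $h\to0$ in (5) gives $\mathcal E(\partial_jg,f)=\sum_l\chi_lz_{l,j}\ell_l(f)$, first for $f$ of bounded support and then, by density, for all $f\in\mathcal H$. This is the first identity in (3).

Gaussian integration by parts now turns (4) into
$$J_\varepsilon'(t)=\sum_l\chi_l\langle\dot z_l,\ell_l(\nabla g)\rangle=\sum_{l,l'}\chi_l\chi_{l'}\langle\dot z_l,z_{l'}\rangle\,\ell_l(G\ell_{l'}).$$
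The matrix $\ell_l(G\ell_{l'})=\mathcal E(G\ell_l,G\ell_{l'})$ is symmetric, so the second identity follows. ∎

**Lemma 3 (Complete Positivity).** *Fix $t\in(0,1)$ and a measurable function $\omega$ bounded between two positive constants. Let $H$ be the self-adjoint operator on $L^2(\omega\mathfrak m)$ associated with $\mathcal E$, and let $F=(F_l)_l$ have nonnegative entries in $L^2(\omega\mathfrak m)$. Then $\Lambda_s\triangleq e^{-sH}F$ takes values in $\mathbb R_+^{m+n}$, and*
$$\frac12\sum_{l,l'}(Q_t)_{ll'}\langle F_l,H^{-1}F_{l'}\rangle_{L^2(\omega\mathfrak m)}=\int_0^\infty\!\!\int Q_t(\Lambda_s)\,\omega\,\mathsf d\mathfrak m\,\mathsf ds.\tag{6}$$
*Consequently, if $Q_t\le0$ on $\mathbb R_+^{m+n}$, then $J_\varepsilon'(t)\le0$.*

*Proof.* The form $\mathcal E$ is closed, densely defined and bounded below by a positive constant. By the first Beurling–Deny criterion [18, Thm. 1.3.2], if the domain of such a form is stable under $f\mapsto|f|$ and $\mathcal E(|f|,|f|)\le\mathcal E(f,f)$, then $e^{-sH}$ preserves nonnegativity. Identity (6) follows from self-adjointness and $H^{-1}=2\int_0^\infty e^{-2sH}\mathsf ds$.

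For the last claim take $\omega=1$, and note that $G$ maps the functional $\langle F_l,\cdot\rangle$ to $H^{-1}F_l$. In the static setting, choose $F_l=\lambda_l$ and use (3).

In the dynamic setting, let $F_l$ equal $\lambda_l/h$ on the part of lane 1 where $r>1-h$ (if $\chi_l=1$) or $r<h$ (if $\chi_l=-1$), and $0$ elsewhere. Then
$$|\langle F_l,f\rangle-\ell_l(f)|\le\sqrt h\,\|\lambda_l\|_{L^2(\gamma)}\|\partial_rf\|_{L^2(\mathfrak m)}.$$
So these functionals converge to $\ell_l$ in $\mathcal H^*$ as $h\to0$. The left side of (6) is nonpositive and converges to $J_\varepsilon'(t)$. ∎

### 6.2 Proof of Theorem 1

Clearly (iii) implies (ii), and (ii) implies (i) by (1). It remains to deduce (iii) from (i).

For $\xi\in\mathbb R_+^{m+n}$, define
$$v(\xi)\triangleq\sum_l\chi_l\xi_lz_l,\quad v'(\xi)\triangleq\sum_l\chi_l\xi_lz_l',\quad\theta(\xi)\triangleq\frac12\sum_l\xi_l,\quad\iota(\xi)\triangleq\sum_l\chi_l\xi_l,$$
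and put $Q\triangleq\|v'\|^2-\|v\|^2$. Item (i) says that $Q(\xi)\le0$ whenever $\xi\ge0$ and the imbalance $\iota(\xi)$ vanishes. We remove the latter restriction by a penalty, as in [19].

Given $\xi\ge0$, move mass $|\iota(\xi)|/2$ from the heavier cloud to the lighter one. This produces $\tilde\xi\ge0$ with $\iota(\tilde\xi)=0$, $\theta(\tilde\xi)=\theta(\xi)$ and $\|\xi-\tilde\xi\|_1=|\iota(\xi)|$. Let $C_0$ bound all $\|z_l\|$ and $\|z_l'\|$. Each of $v,v'$ has norm at most $2C_0\theta(\xi)$ at both vectors, and changes by at most $C_0|\iota(\xi)|$. Therefore
$$Q(\xi)\le Q(\tilde\xi)+8C_0^2\,|\iota(\xi)|\,\theta(\xi).\tag{7}$$

Fix $\eta>0$, set $\kappa\triangleq4C_0^2/\eta$, and consider the paths
$$z_l(t)\triangleq\Big(\sqrt{1-t}\,\big(z_l,\ \kappa,\ \chi_l\eta/2\big),\ \sqrt t\,z_l'\Big)\in\mathbb R^{d+2+d'}.$$
For these, $Q_t=Q-\kappa^2\iota^2-\eta^2\theta^2$. By (i) and (7), $Q\le2\kappa\eta|\iota|\theta$ on $\mathbb R_+^{m+n}$, so $Q_t\le0$ there.

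Lemma 3, in the dynamic setting, gives $J_\varepsilon(1)\le J_\varepsilon(0)$. Lemma 1 and the padding property then give
$$\mathsf T_{\bar c}^{(1)}(\mu_a',\nu_b')\le\mathsf T_{\bar c}^{(1)}(\mu_a,\nu_b)+\eta.$$
Let $\eta\to0$. Since $c\le\bar c$, the given coupling $(U,V)$ satisfies $\mathsf T_c^{(1)}(\mu_a',\nu_b')\le\mathbb E\,\bar c(\|U-V\|)$. Now let $\{\beta_1,\dots,\beta_K\}$ increase to a dense subset of $[0,\infty)$. Then $\bar c\downarrow c$, and dominated convergence yields
$$\mathsf T_c^{(1)}(\mu_a',\nu_b')\le\mathbb E\,c(\|U-V\|).\tag{8}$$

Finally, we find one coupling that works for all costs. The couplings $\pi'$ of $\mu_a'*\gamma$ and $\nu_b'*\gamma$ form a convex, weakly compact set. The nondecreasing 1-Lipschitz functions $c:[0,\infty)\to[0,1]$ form a convex set. The quantity
$$\mathbb E_{\pi'}\,c(\|U'-V'\|)-\mathbb E\,c(\|U-V\|)$$
is affine in each of $\pi'$ and $c$, and continuous in $\pi'$. By the minimax theorem and (8), some $\pi'$ makes it nonpositive for all such $c$. Positive multiples of these functions approximate the indicator of $(\varrho,\infty)$ from below, which proves (iii). ∎

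### 6.3 Proof of Corollary 1

For independent $X,\tilde X\sim\mu_a$ and $Y,\tilde Y\sim\nu_b$, we have
$$\mathsf M(\mu_a,\nu_b)^2=\mathbb E\|X-Y\|^2-\tfrac12\mathbb E\|X-\tilde X\|^2-\tfrac12\mathbb E\|Y-\tilde Y\|^2.$$
This proves (i).

Under the hypothesis of (iii), the same identity shows that $\mathsf M^2$ changes by at most $2\eta^2$. Pad either configuration with a coordinate that separates its two clouds by $\sqrt2\,\eta$. This adds $2\eta^2$ to its $\mathsf M^2$, so Theorem 1 and the padding property give the claim.

For (ii), apply Theorem 1 to finitely supported measures on $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$ that converge to $\mu$ and $\nu$ in $\mathsf W_1$. The inequality passes to the limit because $\mathsf W_1^{(\sigma)}$ is a metric bounded by $\mathsf W_1$, and $A$ is Lipschitz. ∎

### 6.4 Proof of Theorem 2

We keep the notation of Section 6.2 and work in the static setting. Fix $\kappa>0$ and use the paths
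$$z_l(t)\triangleq\big(\sqrt{1-t}\,z_l,\ \sqrt t\,z_l',\ \kappa,\ \chi_l\eta/2\big).$$
Then $Q_t=Q$ and $v_t=(\sqrt{1-t}\,v,\ \sqrt t\,v',\ \kappa\iota,\ \eta\theta)$.

We start with a pointwise bound on $Q$. At the balanced vector $\tilde\xi$, the hypotheses give $\|v'\|\le\|v\|+\eta\theta$ and $\|v\|\le R\theta$. Hence
$$Q(\tilde\xi)\le\eta\theta\big(\|v(\tilde\xi)\|+\|v'(\tilde\xi)\|\big)\le\eta(2R+\eta)\theta^2.$$
By Cauchy–Schwarz, $\|v\|+\|v'\|\le\|v_t\|/\sqrt{t(1-t)}$. Returning from $\tilde\xi$ to $\xi$ and using (7), we obtain on $\mathbb R_+^{m+n}$
$$Q\le\eta\,\theta\min\Big\{(2R+\eta)\theta,\ \frac{\|v_t\|}{\sqrt{t(1-t)}}\Big\}+C_1|\iota|\theta,\tag{9}$$
where $C_1\triangleq8C_0^2+2C_0\eta$ does not depend on $\kappa$.

Next we choose the weight in Lemma 3. With $\lambda=(\lambda_l)_l$, put
$$B\triangleq\max_{t\in[0,1]}\int\theta(\lambda)^2\,\mathsf d\gamma,\qquad\omega\triangleq1+\min\{\theta(\lambda),B\},\qquad F\triangleq\lambda/\omega.$$
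Write $\|\cdot\|_\omega$ for the norm of $L^2(\omega\gamma)$. We have $\int\theta(\lambda)\,\mathsf d\gamma=1$ and $\theta(\lambda)^2/\omega\le\theta(\lambda)+\theta(\lambda)^2/B$. Thus $\int\omega\,\mathsf d\gamma\le2$ and $\|\theta(F)\|_\omega^2\le2$. Since $\ell_l=\langle F_l,\cdot\rangle_\omega$, equations (3) and (6) give
$$J_\varepsilon'(t)=\int_0^\infty\!\!\int Q(\Lambda_s)\,\omega\,\mathsf d\gamma\,\mathsf ds,\qquad v_t(\Lambda_s)=He^{-sH}\nabla g.\tag{10}$$

To bound $\nabla g$, let $E\triangleq\big\|(\|\nabla g\|-1)_+\big\|_{L^2(\gamma)}$. Comparing $g$ with the zero function, and using (2) and the Gaussian Poincaré inequality, we find
$$\frac{E^2}{2\varepsilon}\le\ell(g)+\frac\varepsilon2\le2\sqrt B\,(1+E)+\frac\varepsilon2.$$
So $E\to0$ as $\varepsilon\to0$, uniformly in $t$. For small $\varepsilon$ we therefore have $\|\nabla g\|_\omega\le\sqrt2+E\sqrt{1+B}\le2$.

Write $\theta_s\triangleq\theta(\Lambda_s)$ and $\iota_s\triangleq\iota(\Lambda_s)$. Then
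$$\int_0^\infty s\,\|v_t(\Lambda_s)\|_\omega^2\,\mathsf ds=\tfrac14\|\nabla g\|_\omega^2\le1,\qquad\|\theta_s\|_\omega^2\le2,\qquad|\iota_s|\le2\theta_s.\tag{11}$$
The first relation follows from (10) and the spectral theorem, as $\int_0^\infty sx^2e^{-2sx}\mathsf ds=\frac14$ for $x>0$. The second holds because $e^{-sH}$ is a contraction, and the third because $\Lambda_s\ge0$.

We now insert (9) into (10) and bound three contributions.

*The imbalance term.* We have $\kappa\eta|\iota|\theta\le\|v_t\|^2$. Splitting the integral at $s_0\triangleq1/(2\sqrt{\kappa\eta})$ and using (11) gives
$$\int_0^\infty\!\!\int|\iota_s|\theta_s\,\omega\,\mathsf d\gamma\,\mathsf ds\le4s_0+\frac1{\kappa\eta s_0}=\frac4{\sqrt{\kappa\eta}}.$$

*Small times.* For $s\le s_1\triangleq1/(R+\eta)$, use the first entry of the minimum in (9). The contribution is at most $2\eta(2R+\eta)s_1\le4\eta$.

*Large times.* For $s>s_1$, use the second entry. By Cauchy–Schwarz and (11), the contribution is at most
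$$\frac\eta{\sqrt{t(1-t)}}\Big(\int_{s_1}^\infty\|\theta_s\|_\omega^2\,\frac{\mathsf ds}s\Big)^{1/2}.$$
The integral over $[s_1,1/\eta]$ is at most $2\log(1+R/\eta)$. For $s\ge1/\eta$ we have $\|\theta_s\|_\omega^2/s\le s\eta^2\|\theta_s\|_\omega^2\le s\|v_t(\Lambda_s)\|_\omega^2$, so the rest of the integral is at most $1$.

Integrating over $t\in(0,1)$, we conclude that
$$J_\varepsilon(1)-J_\varepsilon(0)\le4\eta+\pi\eta\sqrt{1+2\log(1+R/\eta)}+\frac{4C_1}{\sqrt{\kappa\eta}}.$$
Let $\varepsilon\to0$, apply Lemma 1 and the padding property, and then let $\kappa\to\infty$. This gives
$$\mathsf W_1^{(1)}(\mu_a',\nu_b')-\mathsf W_1^{(1)}(\mu_a,\nu_b)\le5\eta+\pi\eta\sqrt{1+2\log(1+R/\eta)}.$$
The theorem follows because $5+\pi\sqrt2<10$. ∎

### 6.5 Proof of Theorem 3

Set $L\triangleq4+\lfloor\log_2(R/\eta)\rfloor$ and $S\triangleq8\sqrt L$. For $j=1,\dots,L$, let $r_j\triangleq2^jS$ and $n_j\triangleq\lceil e^{r_j^2/2}\rceil$. We work in $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_L}$ with $\sigma=1$, and rescale at the end.

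In both configurations, the second cloud is the single point $0$. The first clouds are indexed by $i=(i_1,\dots,i_L)$ with $1\le i_j\le n_j$:
$$x_i\triangleq\big((r_j-S)e_{i_j}\big)_{j\le L},\qquad x_i'\triangleq\big((r_j+S)e_{i_j}\big)_{j\le L}.$$
Note that $\|x_i\|\le2^{L+1}S$.

We first bound the distortion. A weighted mean $v=(v_j)_j$ of the $x_i$ has $\|v_j\|\le\min\{2^jS,\|v\|\}$. The corresponding mean $v'$ has blocks $(1+\epsilon_j)v_j$, where $\epsilon_j=2/(2^j-1)\le\min\{2,4\cdot2^{-j}\}$. Hence
$$0\le\|v'\|^2-\|v\|^2\le16\sum_j2^{-j}\min\{2^jS,\|v\|\}^2\le64S\|v\|.$$
The last step sums two geometric series, each bounded by $2S\|v\|$. It follows that $0\le\|v'\|-\|v\|\le32S$.

Let $\mu,\mu'$ carry uniform weights. The function $u\mapsto L^{-1/2}\sum_j\max_ku_{j,k}$ is 1-Lipschitz. Its $j$th maximum has mean at least $r_j+S$ under $\mu'*\gamma$, and at most $\sqrt{2\log n_j}\le r_j+1$ under $\gamma$. So
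$$\mathsf W_1^{(1)}(\mu',\delta_0)\ge\sqrt L\,(S-1).$$

To bound $\mathsf W_1^{(1)}(\mu,\delta_0)$, consider one block, and write $r=r_j$ and $\varrho=r-S$. Its smoothed law is that of $\varrho e_I+Z$, with $I$ uniform and $Z$ an independent standard Gaussian vector. Conditioning on $Z_I\le S$ moves this law by at most $|\mathbb E[Z_1\mid Z_1\le S]|\le1$ in $\mathsf W_1$, by monotone coupling. The conditioned law has density
$$\frac1{n_j\,\mathbb P(Z_1\le S)}\sum_{k=1}^{n_j}e^{\varrho u_k-\varrho^2/2}\,\mathbf 1\{u_k\le r\}$$
with respect to $\gamma$. The summands are independent under $\gamma$, and $2\varrho\ge r$. The variance of this density is therefore at most
$$\frac4{n_j}\,e^{-\varrho^2+(2\varrho-r)r}\,\mathbb Ee^{rZ_1}=\frac4{n_j}\,e^{r^2/2-S^2}\le4.$$
A 1-Lipschitz function has variance at most $1$ under $\gamma$. By duality and Cauchy–Schwarz, the conditioned law is within $2$ of $\gamma$ in $\mathsf W_1$. The blocks are independent, so $\mathsf W_1^{(1)}(\mu,\delta_0)\le3L$.

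GOT thus increases by at least $\sqrt L(S-1)-3L\ge S\sqrt L/2$. Multiply all points and $\sigma$ by $\eta/(32S)$. The distortion becomes at most $\eta$, the radius at most $2^{L-4}\eta\le R$, and the increase at least $\eta\sqrt L/64$. Since $L\ge1+\log(1+R/\eta)$, the proof is complete. ∎

### 6.6 Proof of Corollary 2

By [20, Thm. 1.4], for any bounded $T\subset\mathbb R^d$, with probability at least $1-e^{-\tau^2}$,
$$\sup_{v\in T}\big|\|Av\|-\|v\|\big|\le\frac{C'}{\sqrt{d'}}\Big(\mathsf w(T)+\tau\sup_{v\in T}\|v\|\Big),$$
where $C'$ is universal. Take $T=\operatorname{conv}\mathcal X-\operatorname{conv}\mathcal X$, which has width $2\mathsf w(\mathcal X)$ and radius $R$. Given $c_0\in(0,1)$, a large enough $C$ makes the right side at most $\eta\triangleq c_0\epsilon R/\sqrt{\log(2/\epsilon)}$.

On this event, Theorem 2 applies in both directions to every configuration in $\mathcal X$ and its image, with $R+\eta$ in place of $R$. GOT therefore changes by at most $10\eta\sqrt{1+\log(2+R/\eta)}$. This is at most $\epsilon R$ when $c_0$ is a small universal constant. General measures on $\mathcal X$ follow by approximation, as in Section 6.3. ∎

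## 7 Summary and Concluding Remarks

We characterized the motions of two point clouds that decrease GOT for all weights and noise levels. The condition involves only distances between weighted means, and it compares all nondecreasing transport costs through a single coupling. An additive violation of size $\eta$ increases GOT by at most a constant times $\eta\sqrt{\log(2+R/\eta)}$, and this order is attained. Random projections consequently preserve GOT uniformly in the noise level.

Several questions remain. Theorem 2 is proved only for the distance cost, and we have not determined the sharp modulus for the smoothed $p$-Wasserstein distances with $p>1$. The distortion in Theorem 3 is adversarial, so the factor $\log(2/\epsilon)$ may be removable for random projections. Finally, Lemma 2 relies on the exponential form of Gaussian likelihood ratios, and we do not know whether any other noise law satisfies Theorem 1.

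## Appendix

### A Proof of Lemma 1

Let $\mu,\nu$ be the measures of the configuration at time $t$, and write $\mathsf T^{(\sigma)}\triangleq\mathsf T_{\bar c}^{(\sigma)}(\mu,\nu)$.

*Lower bound.* If $g\in\mathcal H$ and $Dg\in\mathcal C$ almost everywhere, then (2) gives $\liminf_{\varepsilon\to0}J_\varepsilon\ge\ell(g)$. In the static setting, Kantorovich–Rubinstein duality therefore gives $\liminf J_\varepsilon\ge\mathsf T^{(1)}$.

In the dynamic setting we use Kantorovich duality [21, Thm. 5.10]. It expresses $\mathsf T^{(1)}$ as the supremum of $\mathbb E_{\mu*\gamma}\phi-\mathbb E_{\nu*\gamma}\psi$ over bounded continuous $\phi,\psi$ with $\phi(u)-\psi(v)\le\bar c(\|u-v\|)$. Replacing $\phi$ and $\psi$ by their $\bar c$-transforms, we may take both to be bounded and 1-Lipschitz. Choose $C_2\ge\max\{\max_k\beta_k,\ \sup(\psi-\phi)\}$ and define
$$g_k(r,u)\triangleq\min\Big\{r\,c(\beta_k)+\min_{\|w\|\le r\beta_k}\psi(u-w),\ \ \phi(u)+C_2(1-r)\Big\}.$$
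Both entries of this minimum are Lipschitz in $(r,u)$ and 1-Lipschitz in $u$. For $h>0$ and $\|w\|\le\beta_k$, each increases by at most $h\,c(\beta_k)$ when $(r,u)$ is replaced by $(r+h,u+hw)$. The minimum inherits these properties, so $Dg_k\in\mathcal C$ almost everywhere.

The choice of $C_2$ gives $g_k(0,\cdot)=\psi$. Since $\bar c(\|w\|)\le c(\beta_k)$ for $\|w\|\le\beta_k$, we also have $g_k(1,\cdot)=\phi$. Hence $g\in\mathcal H$ and $\ell(g)=\mathbb E_{\mu*\gamma}\phi-\mathbb E_{\nu*\gamma}\psi$. This proves $\liminf J_\varepsilon\ge\mathsf T^{(1)}$.

*Upper bound.* Fix $\sigma\in(0,1)$ and let $(U,V)$ be optimal for $\mathsf T^{(\sigma)}$. Put $U_r\triangleq rU+(1-r)V$. Let $\varphi_u$ be the density of $\mathcal N(u,(1-\sigma^2)\mathrm I_N)$ with respect to $\gamma$. A Gaussian integral gives
$$\|\varphi_u\|_{L^2(\gamma)}^2=C_{\sigma,N}\,e^{\|u\|^2/(1+\sigma^2)}.$$
Since $1/(1+\sigma^2)<1/(2\sigma^2)$, this has finite expectation at $u=U$ and at $u=V$. As $\|U_r\|\le\max\{\|U\|,\|V\|\}$, Cauchy–Schwarz shows that
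$$C_3\triangleq\mathbb E\Big[(1+\|U-V\|)\max_{r\in[0,1]}\|\varphi_{U_r}\|_{L^2(\gamma)}\Big]<\infty.$$

In the dynamic setting, let $k=k(U,V)$ be the first lane with $c_k(\|U-V\|)=\bar c(\|U-V\|)$. The densities of $\mu*\gamma$ and $\nu*\gamma$ with respect to $\gamma$ are $\mathbb E\varphi_U$ and $\mathbb E\varphi_V$. All lanes have the same traces, so for every $g\in\mathcal H$,
$$\ell(g)=\mathbb E\int_0^1\!\!\int\big\langle Dg_k,(1,U-V)\big\rangle\,\varphi_{U_r}\,\mathsf d\gamma\,\mathsf dr.$$
For fixed $(U,V)$, this is the fundamental theorem of calculus for $r\mapsto\int g_k(r,\cdot)\varphi_{U_r}\mathsf d\gamma$, which extends from smooth functions to $H^1$ by density.

On lane $k$, every $(\alpha,p)\in\mathcal C$ satisfies $\alpha+\langle p,w\rangle\le c_k(\|w\|)$ for all $w$. Therefore
$$\ell(g)\le\mathsf T^{(\sigma)}+C_3\|\operatorname{dist}(Dg,\mathcal C)\|_{L^2(\mathfrak m)}.$$
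The same bound holds in the static setting, with $\langle\nabla g,U-V\rangle$ as the integrand.

By (2), it follows that $J_\varepsilon\le\mathsf T^{(\sigma)}+\varepsilon C_3^2/2$. Finally, $\bar c$ is 1-Lipschitz, so rescaling the noise in a coupling gives $\mathsf T^{(\sigma)}\le\mathsf T^{(1)}+2(1-\sigma)\sqrt N$. Letting $\varepsilon\to0$ and then $\sigma\uparrow1$ yields $\limsup J_\varepsilon\le\mathsf T^{(1)}$. ∎
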